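# Remembering the Unseen: The Memory Cost of Extrapolating Vocabulary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of vocabulary size are short formulas in word counts, but collecting the counts takes memory. We ask how much memory *any* estimator needs. Suppose that $n$ i.i.d. tokens are read $p$ times with $m\gg\log n$ bits, and that the cost $B=pm$ exceeds every power of $\log n$ but is at most $n^{1-\delta}$ for some fixed $\delta>0$. We show that, for fixed $t\ge1$, the best worst-case error in predicting the vocabulary of $tn$ tokens is $nB^{-1/\max(2,t)+o(1)}$. For the total vocabulary in the LNRE zone, where all word probabilities lie in $[\check c/n,\hat c/n]$ for fixed $0<\check c<\hat c$, the best error is $n\rho^{-(1+o(1))\log B/\log\log B}$, with $\rho=(\sqrt{\hat c}+\sqrt{\check c})/(\sqrt{\hat c}-\sqrt{\check c})$. In both problems, counting a random subset of the words attains the optimal exponent.

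## 1 Introduction

Corpora of different sizes are compared by extrapolating their vocabularies. Bhat and Sproat (2009) give an estimator for this purpose and emphasize how cheap it is to compute. Their theorem concerns the total vocabulary of a source in the *Large Number of Rare Events* (LNRE) zone. Their experiments concern the vocabulary of a sample twice the observed size. One formula, using a few entries of the frequency profile, serves both purposes.

Evaluating that formula is easy, but its inputs come from a table of word counts. Can the table be avoided? And is what the theorem estimates as cheap as what the experiments estimate?

We answer both questions for i.i.d. text. The cost of an estimator is its memory times its number of passes. For the range of costs in Equation (1) below, error $\epsilon n$ has the following price.

| Quantity | Sources | Necessary and sufficient cost |
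|---|---|---|
| Vocabulary of $tn$ tokens, $1\le t\le2$ | all | $\epsilon^{-2+o(1)}$ |
| Vocabulary of $tn$ tokens, fixed $t>2$ | all | $\epsilon^{-t+o(1)}$ |
| Total vocabulary | LNRE zone | $\epsilon^{-(1+o(1))\log\log(1/\epsilon)/\log\rho}$ |

Thus doubling is the largest extrapolation with the same exponent as counting the words already seen. The total vocabulary costs more than every power of $1/\epsilon$. Our main contribution is the lower bounds, which allow arbitrary computation and any number of passes.

## 2 Previous Work

The relevant results fall into two groups.

1. *Estimation with unlimited memory.* Good and Toulmin (1956) treat $t\le2$, and Orlitsky et al. (2016) reach $t$ of order $\log n$. Polyanskiy and Wu (2019) show that the optimal error for fixed $t$ is $n^{1-1/\max(2,t)}$ up to logarithms. Ohannessian et al. (2011) give further consistent estimators in the LNRE zone. Wu and Yang (2019) estimate total vocabulary with Chebyshev polynomials, assuming only a lower bound on the probabilities. The balance between geometric bias and factorial variance in Section 3.4 also occurs in (Ali, 2026).

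2. *Estimation with limited memory.* The observed vocabulary, and any fixed number of initial profile entries, can be approximated with $O(\epsilon^{-2}+\log n)$ bits (Kane et al., 2010; Chen et al., 2023). For the observed vocabulary of worst-case texts, the exponent 2 is necessary even with several passes (Chakrabarti and Regev, 2012). Tradeoffs between samples and memory are studied for distribution testing (Chien et al., 2010; Diakonikolas et al., 2019) and for entropy (Acharya et al., 2019). A recent preprint (arXiv:2612.32352) finds the sample complexity of streaming entropy estimation up to constant factors.

In our problem a constant factor in the sample size changes $t$, and hence changes the memory by a power. We therefore need a lower bound that loses no such factor. To our knowledge, the last two rows of the table are new even for one pass.

Our estimators combine the word sampling of Datar and Muthukrishnan (2002) with ideas from the first group. The hard sources also follow the moment-matching and complex-analytic constructions of that group. The memory lower bound borrows three tools:

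- an information inequality for two parties (Liu et al., 2017; Hadar et al., 2019);
- conditional information and the cut-and-paste identity (Bar-Yossef et al., 2004);
- the isolation of a word's occurrences in separate intervals (Lovett and Zhang, 2023).

## 3 Estimators with Limited Memory

### 3.1 A Scaling Formulation

The text consists of $n$ i.i.d. tokens from a distribution $\mathbb P$ with support $\Omega\subseteq\{1,\dots,n^2\}$. Any larger polynomial number of labels would do.

**Definition 1** *A $(p,m)$-estimator has $2^m$ states and reads the text from left to right $p$ times. Each update is an arbitrary function of the state, the token, its position, the pass number and a random seed. The output is a function of the final state and the seed. The cost is $B=pm$.*

We let $n\to\infty$ and assume that

$$\frac{m}{\log n}\to\infty,\qquad \frac{\log B}{\log\log n}\to\infty,\qquad \limsup\frac{\log B}{\log n}<1. \tag{1}$$

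In particular $\log n=B^{o(1)}$. An estimator has *error $\epsilon$* on a class of sources if, for each source, it is within $\epsilon n$ of the target with probability at least $2/3$. We study two optimal errors.

1. $\epsilon_t$ is the infimum of the achievable errors over all sources, for the target
$$V_t=\sum_w\bigl(1-e^{-tn\mathbb P(w)}\bigr).$$
This is the expected vocabulary of a sample of Poisson size with mean $tn$. One token changes a vocabulary by at most one, so $V_t$ is within $O_P(\sqrt n)$ of the actual vocabulary of $\lfloor tn\rfloor$ tokens. That difference is negligible here.

2. $\epsilon_\Omega$ is the corresponding infimum for the target $|\Omega|$ over the LNRE zone, where $\check c\le n\mathbb P(w)\le\hat c$ for all $w\in\Omega$. The constants $0<\check c<\hat c$ are fixed and known.

Logarithms are natural. Unless stated otherwise, constants $C$ may depend on the fixed parameters.

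### 3.2 Sampling the Vocabulary

Put $n_0=n-10\sqrt n$, and let $N_w$ be independent Poisson variables with means $n_0\mathbb P(w)$.

**Lemma 1** *Let $f(0)=0$ and $|f|\le n$. Under (1), some $(p,m)$-estimator is, with probability at least $0.9$, within*

$$1+C\Bigl(\frac{n\log n}{B}\sum_w\mathbb Ef(N_w)^2\Bigr)^{1/2}$$

*of $\sum_w\mathbb Ef(N_w)$.*

**Proof:** Draw a Poisson number $n'$ with mean $n_0$. With probability at least $0.99$ we have $n'\le n$. Use the first $n'$ tokens, whose word counts are the $N_w$.

Select words pairwise independently with probability $q=c_0B/(n\log n)$, where $c_0$ is a small constant. Output $q^{-1}\sum f(N_w)$, summed over the selected words. This has the required mean and variance at most $q^{-1}\sum_w\mathbb Ef(N_w)^2$, so Chebyshev's inequality gives the accuracy.

With probability at least $0.99$, at most $100qn$ selected words occur. In each pass, keep counts for the $\lceil100qn/p\rceil$ smallest selected labels seen that exceed the last label already processed. A label that survives the pass was never evicted, so its count is exact. Add its value of $f$ to a running total.

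Rounding $f$ to multiples of $1/(100n)$ changes the output by at most one. The memory used is $O(c_0m+\log n)$, which is at most $m$. ∎

### 3.3 Weights for a Larger Sample

Suppose that $f(0)=0$, that $|f|\le H$, and that

$$|\mathbb Ef(N)-(1-e^{-ty})|\le\xi y$$

whenever $N$ is Poisson with mean $y$. Then $\sum_w\mathbb Ef(N_w)^2\le H^2n$. Replacing $n$ by $n_0$ changes $V_t$ by at most $10t\sqrt n$. Lemma 1 therefore gives

$$\epsilon_t\le\xi+CH\sqrt{(\log n)/B}+Cn^{-1/2}.$$

For $t\le2$, the Good-Toulmin weights $f(j)=1-(1-t)^j$ have $H=2$ and $\xi=0$.

For $t>2$, put

$$k(s)=\frac{B^{s-1/t}e^{(s-1/t)^2}}{s-1/t},\qquad f(j)=\frac{t}{2\pi i}\int_{\Re s=1/2}s\Bigl(1-\bigl(1-\tfrac1s\bigr)^j\Bigr)k(s)\,ds.$$

These weights are real by conjugate symmetry. On the line of integration $|1-1/s|=1$, so we can take $H=CB^{1/2-1/t}$.

Taking the Poisson expectation replaces the factor in front of $k(s)$ by $s(1-e^{-y/s})$. This function is analytic and bounded by $y$ on $\Re s>0$. Move the line to $\Re s=1/\log B$. The pole at $1/t$ contributes $1-e^{-ty}$, and the new integral is at most $CyB^{-1/t}$ in modulus. In both cases, therefore,

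$$\epsilon_t\le CB^{-1/\max(2,t)}\sqrt{\log n}. \tag{2}$$

### 3.4 Weights for the Total Vocabulary

Let $\mathcal T$ be the Chebyshev polynomial of degree $L$ for the interval $(n_0/n)[\check c,\hat c]$. It is bounded by one there, and

$$|\mathcal T(0)|=\frac{\rho^L+\rho^{-L}}2,\qquad \rho=\frac{\sqrt{\hat c}+\sqrt{\check c}}{\sqrt{\hat c}-\sqrt{\check c}}.$$

Write $\mathcal T(y)/\mathcal T(0)=\sum_jb_jy^j$. Cauchy's estimate gives $|b_j|\le C^L$. Following Wu and Yang (2019), take $f(j)=1-j!\,b_j$. For a word of $\Omega$ with mean count $y$,

$$|\mathbb Ef(N_w)-1|=e^{-y}\left|\frac{\mathcal T(y)}{\mathcal T(0)}\right|\le2\rho^{-L},\qquad \mathbb Ef(N_w)^2\le2+2\sum_{j\le L}j!\,b_j^2\hat c^{\,j}\le C^LL!.$$

There are at most $n/\check c$ such words. Fix $\theta\in(0,1)$ and take $L=\lfloor\theta\log B/\log\log B\rfloor$, so that $C^LL!=B^{\theta+o(1)}$. Lemma 1 gives error $C\rho^{-L}+B^{-(1-\theta)/2+o(1)}$, and the first term dominates. Letting $\theta\to1$,

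$$\epsilon_\Omega\le\rho^{-(1-o(1))\log B/\log\log B}. \tag{3}$$

## 4 Optimality

### 4.1 A Heuristic Derivation

Suppose two sources give a single word count distributions at chi-square distance $\chi$. Word sampling needs about $1/\chi$ words to tell them apart. However, the difference may lie in a few words with unusually large counts. A better estimator might find those words in one pass and count them in the next.

We show that this cannot work. Lemma 2 bounds what is learned about the dependence between two halves of a text, in terms of the sensitivity of the memory to individual words. Lemma 3 shows that this sensitivity grows only polynomially with a word's count. Repeated halving then removes all dependence. The rest of this section gives the formal argument.

### 4.2 Timed Texts and Transcripts

A *timed text* on an interval assigns to each word $w=1,\dots,S$ a finite set $Z_w$ of occurrence times.

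A *machine* has $2^m$ states and makes $p$ deterministic passes over the interval. Within a pass, its state at time $s'$ is a measurable function of its state at any earlier time $s$ and the text in $(s,s']$. The first pass starts in a fixed state, and each later pass starts in a state determined by the end of the previous one. The last state determines acceptance. The cost is again $B=pm$. Fixing the text outside a subinterval, or fixing the occurrences of some words, leaves a machine of the same cost.

Cut the interval into $T$ pieces. The *transcript* lists the state at the end of every piece in every pass, so it takes at most $2^{TB}$ values. It has the *rectangle property*: the event that it takes a given value is an intersection of $T$ events, each depending only on the text in one piece.

For two laws on transcripts, let $h^2(K,K')=\sum_\pi(\sqrt{K(\pi)}-\sqrt{K'(\pi)})^2$. The distance $h$ is a metric. Its square is jointly convex, does not increase under maps, and is at most $\min(2,\mathrm{KL}(K\|K'))$.

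### 4.3 One Cut

Let $\mathsf P$ be the Poisson process of rate $\lambda$ on $(0,1]$. Let $\nu$ be a probability law with density $1+g(|z|)$ with respect to $\mathsf P$, where $|g|\le\frac12$. Draw the $Z_w$ independently from $\nu$.

Write $X_w,Y_w$ for the parts of $Z_w$ in the left and right halves, and $X,Y$ for the two halves of the whole text. Let $\Pi$ be the transcript for the cut at $\frac12$.

Put $R_w=(X_{<w},Y_{>w})$. Let $K^w_{xy}$ be the law of $\Pi$ given $R_w$ when $Z_w$ is set to $z=(x,y)$. A dot in place of $x$ or $y$ means that this half is drawn from $\mathsf P$. Define the *sensitivity*

$$\Lambda(z)=\sum_w\mathbb E\bigl[h^2(K^w_{xy},K^w_{x\bullet})+h^2(K^w_{xy},K^w_{\bullet y})\bigr],$$

where the expectations are over $R_w$.

**Lemma 2** *Let $\bar\Pi$ be the transcript when $X$ and $Y$ are made independent, with their marginal laws unchanged. Then*

$$\mathrm{KL}(\Pi\|\bar\Pi)\le8\,\mathbb E_{z\sim\mathsf P}\bigl[g(|z|)^2\Lambda(z)\bigr].$$

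**Proof:** The divergence between the two laws of the text is the mutual information $I(X;Y)$. By the rectangle property, independent halves remain independent given the transcript. The chain rule therefore gives

$$I(X;Y)\ge\mathrm{KL}(\Pi\|\bar\Pi)+I(X;Y\mid\Pi).$$

Also $I(X;Y\mid\Pi)=\sum_wI(X_w;Y\mid\Pi,X_{<w})\ge\sum_wI(X_w;Y_w\mid\Pi,R_w)$. Hence

$$\mathrm{KL}(\Pi\|\bar\Pi)\le\sum_w\bigl[I(X_w;Y_w)-I(X_w;Y_w\mid\Pi,R_w)\bigr]. \tag{4}$$

Fix $w$ and the value of $R_w$, and drop the index $w$. Let $\mathbb E_0$ refer to drawing this one word from $\mathsf P$. Under $\mathbb E_0$ its halves $X,Y$ are independent, also given $\Pi$. The true law has density $r=1+g$.

For a list of variables $U$, write $r_U=\mathbb E_0[r\mid U]$ and $\phi(U)=\mathbb E_0[r_U\log r_U]$. Then

$$I(X;Y)=\phi(X,Y)-\phi(X)-\phi(Y),$$
$$I(X;Y\mid\Pi)=\phi(X,Y)-\phi(X,\Pi)-\phi(Y,\Pi)+\phi(\Pi).$$

Since $\phi(\Pi)\ge0$, their difference is at most

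$$[\phi(X,\Pi)-\phi(X)]+[\phi(Y,\Pi)-\phi(Y)].$$

Using $\log v\le v-1$ and $r_X\ge\frac12$, the first bracket is at most $2\mathbb E_0(r_{X,\Pi}-r_X)^2$.

Given $x$ and $\pi$, let $\ell(y)=K_{xy}(\pi)/K_{x\bullet}(\pi)$. It has mean one over Poisson $y$, so $\mathbb E_y(\sqrt\ell+1)^2\le4$. By Cauchy-Schwarz,

$$(r_{X,\Pi}-r_X)^2=\bigl(\mathbb E_y[g\,(\ell-1)]\bigr)^2\le4\,\mathbb E_y\bigl[g^2(\sqrt\ell-1)^2\bigr].$$

Averaging over $\pi\sim K_{x\bullet}$ and over $x$ bounds the first bracket by $8\mathbb E_0[g^2h^2(K_{xy},K_{x\bullet})]$. The second bracket is symmetric. Substituting in (4) proves the lemma. ∎

### 4.4 Sensitivity Grows Slowly with the Count

**Lemma 3** *If $z$ consists of $j$ independent uniform points, then, with an absolute constant $C$,*

$$\mathbb E\Lambda(z)\le C(1+\lambda^{-1})(1+\lambda+j)^5B\log(2S).$$

**Proof:** Write $\nu=\frac12\mathsf P+\frac12\nu'$, where $\nu'$ has density $1+2g\ge0$. Generate each word by a fair coin. On heads, draw $Z_w$ from $\mathsf P$ and set $D_w=*$. On tails, draw it from $\nu'$ and set $D_w=Z_w$. Given $D=(D_w)$, all the words are independent, and so are their parts in disjoint intervals.

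*A fixed partition.* Fix intervals $J_1,\dots,J_T$ that refine the two halves, and let $\Pi'$ be their transcript. Put $G_w=(R_w,(D_v)_{v\ne w})$. For $A\subseteq\{1,\dots,T\}$, let $F^w_A$ be the law of $\Pi'$ given $G_w$ when word $w$ agrees with $z$ on the intervals indexed by $A$ and is Poisson elsewhere.

Given $G_w$, the texts in the different intervals are independent. By the rectangle property, $F^w_A(\pi)$ is a product of $T$ factors, and the $i$th depends on $A$ only through whether $i\in A$. For disjoint $A,A'$ this gives $F^w_{A\cup A'}F^w_\emptyset=F^w_AF^w_{A'}$. Hence

$$h(F^w_{A\cup A'},F^w_\emptyset)=h(F^w_A,F^w_{A'})\le h(F^w_A,F^w_\emptyset)+h(F^w_{A'},F^w_\emptyset).$$

It follows that any two of the laws $F^w_A$ are within distance $2\sum_ih(F^w_{\{i\}},F^w_\emptyset)$. The laws in the definition of $\Lambda$ arise from these by forgetting the extra cuts and averaging over $(D_v)_{v\ne w}$. Thus

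$$\Lambda(z)\le8T\sum_{i=1}^T\sigma_i(z),\qquad \sigma_i(z)=\sum_w\mathbb E\,h^2(F^w_{\{i\}},F^w_\emptyset). \tag{5}$$

The quantity $\sigma_i(z)$ depends only on $z\cap J_i$. Suppose that $J_i$ is in the left half. Since $h^2\le\mathrm{KL}$,

$$\begin{aligned}
\mathbb E_{z\sim\mathsf P}\,\sigma_i(z)&\le\sum_wI(\Pi';Z_w\cap J_i\mid G_w,D_w=*)\\
&\le2\sum_wI(\Pi';X_w\mid X_{<w},Y_{>w},D)\\
&\le2\sum_wI(\Pi';X_w\mid X_{<w},Y,D)\\
&=2I(\Pi';X\mid Y,D)\le2TB.
\end{aligned}$$

The third inequality uses the independence given $D$. For the right half, exchange $X$ and $Y$ and reverse the order of the words.

If $\lambda|J_i|\le1$, then $\mathsf P$ leaves $J_i$ empty with probability at least $1/e$, and puts exactly one point there with probability at least $\lambda|J_i|/e$. Consequently

$$\sigma_i(\emptyset)\le2eTB,\qquad \mathbb E\,\sigma_i(\text{one uniform point of }J_i)\le\frac{2eTB}{\lambda|J_i|}. \tag{6}$$

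*Choosing the partition.* Put $W=1+\lambda+j$. Let $d_0\ge1$ be the least integer with $2^{d_0}\ge\lambda$. Let $d(z)$ be the least $d\ge d_0$ for which the points of $z$ lie in distinct dyadic cells of length $2^{-d}$. Cut at the multiples of $2^{-d_0}$ and at the ends of the occupied cells. This gives $T\le2W$ intervals.

Given $d(z)=d$ and the occupied cells, the partition is fixed and each point is uniform in its cell. By (5) and (6), the conditional mean of $\Lambda(z)$ is at most $CW^3B\,2^d/\lambda$.

For $d>d_0$, a union bound over pairs gives $\Pr(d(z)\ge d)\le j^22^{-d}$. With $d_1=d_0+\lceil\log_2S\rceil$, we obtain

$$\mathbb E\bigl[2^{d(z)};\,d(z)\le d_1\bigr]\le2^{d_0}+j^2\lceil\log_2S\rceil\le CW^2\log(2S).$$

Finally, $\Lambda\le4S$ always, so the event $d(z)>d_1$ contributes at most $j^2$. ∎

### 4.5 All Cuts

We use the Charlier polynomials, defined by

$$e^{-\lambda v}(1+v)^j=\sum_{\ell\ge0}v^\ell\,\mathcal C_\ell(j;\lambda). \tag{7}$$

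They form a complete orthogonal system for the Poisson law of mean $\lambda$. The polynomial $\mathcal C_\ell$ has degree $\ell$ and squared norm $\lambda^\ell/\ell!$.

**Theorem 1** *Let $N$ be Poisson with mean $c>0$. Suppose that $|g|\le\frac12$ and $\mathbb E[g(N)N^i]=0$ for $0\le i\le4$. Put $\chi=\mathbb Eg(N)^2$, and fix $\theta\in[\frac45,1)$. Draw $S$ independent words on $(0,1]$, either all from the Poisson process of rate $c$, or all from the law with density $1+g(|z|)$ with respect to it. For every machine of cost $B$, the two acceptance probabilities differ by at most*

$$C_\theta\,(c+c^{-1})^3\sqrt{B\chi^\theta\log(2S)},$$

*where $C_\theta$ depends only on $\theta$.*

**Proof:** Expand $g=\sum_{\ell\ge5}a_\ell\,\mathcal C_\ell(\cdot\,;c)$. On an interval of length $\tau$, the second law has density $1+g_\tau$, where $g_\tau$ is the conditional Poisson expectation of $g$ given the count in that interval. Thus $|g_\tau|\le\frac12$. By (7), $g_\tau=\sum_\ell a_\ell\,\mathcal C_\ell(\cdot\,;c\tau)$, and so

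$$\mathbb Eg_\tau^2=\sum_{\ell\ge5}a_\ell^2\frac{(c\tau)^\ell}{\ell!}\le\tau^5\chi.$$

For a Poisson count $N_\tau$ of mean $c\tau$, Hölder's inequality now gives

$$\mathbb E\bigl[(1+c\tau+N_\tau)^5g_\tau(N_\tau)^2\bigr]\le C_\theta(1+c)^5\bigl(\mathbb E|g_\tau|^{2/\theta}\bigr)^\theta\le C_\theta(1+c)^5\tau^4\chi^\theta.$$

Let $\mathcal H_d$ be the law in which the $2^d$ dyadic pieces of each word are independent, each with density $1+g_{2^{-d}}$. Then $\mathcal H_0$ is the second law in the theorem.

Pass from $\mathcal H_d$ to $\mathcal H_{d+1}$ by making the halves independent in one interval of length $\tau=2^{-d}$ at a time. At each step, the text outside that interval is independent of the text inside and keeps its law, so we may fix it. Apply Lemmas 2 and 3 to the rescaled interval, with $\lambda=c\tau$. By Pinsker's inequality, the step changes the acceptance probability by at most

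$$C_\theta(c+c^{-1})^3\,\tau^{3/2}\sqrt{B\chi^\theta\log(2S)}.$$

There are $2^d$ steps at level $d$, and $\sum_d2^d2^{-3d/2}$ converges. The total variation distance from $\mathcal H_d$ to the Poisson text is at most $S2^d\,\mathbb E|g_{2^{-d}}|\le S2^{-3d/2}$, which tends to zero. ∎

### 4.6 From Timed Texts to Sources

Theorem 1 concerns perturbations of a single known rate. We apply it to mixtures by hiding their difference among *decoy* words of known rates.

Let $\mu_0,\mu_1$ be laws on $[0,\infty)$, depending on $n$. Assume that their second moments are bounded and that they share a mean $\bar y$ bounded away from zero. Fix $u>1$ and put $S=\lceil un/\bar y\rceil$, which has order $n$.

In *model $k$*, draw $y_1,\dots,y_S$ independently from $\mu_k$ and set $\mathbb P(w)=y_w/\Sigma$, where

$$\Sigma=\sum_wy_w=un+O_P(\sqrt n). \tag{8}$$

Let $\mathrm{poi}_y$ be the Poisson mass function, and let $q_k=\int\mathrm{poi}_y\,d\mu_k(y)$.

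**Lemma 4** *Assume (1). Suppose that there are weights $\eta_i>0$, and pairs $(c_i,g_i)$ as in Theorem 1 with squared norms $\chi_i$, such that*

$$\mu_0\ge\sum_i\eta_i\delta_{c_i},\qquad q_1-q_0=\sum_i\eta_i\,\mathrm{poi}_{c_i}\,g_i,$$

*and, for some fixed $\theta\in[\frac45,1)$,*

$$\sqrt{B\log n}\,\sum_i(c_i+c_i^{-1})^3\chi_i^{\theta/2}\to0. \tag{9}$$

*Then the output laws of every $(p,m)$-estimator in the two models are within $o(1)$ in total variation.*

**Proof:** Let word $w$ occur as a Poisson process of rate $y_w$. The first $n$ tokens are i.i.d. from $\mathbb P$. By (8), they arrive before time 1 with probability tending to one. An estimator with a fixed seed, a token counter and any test on its output is a machine of cost at most $2B$.

Given its count, a word's times in $(0,1]$ are uniform. Its law in model $k$ is therefore determined by

$$q_k=q_*+\sum_i\eta_i\,\mathrm{poi}_{c_i}(1+kg_i),$$

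where $q_*\ge0$ is common to both models. We can thus generate either text by first assigning each word to class $i$ with probability $\eta_i$, and otherwise to the common class.

Condition on the assignment. Switch one class at a time from $k=0$ to $k=1$, fixing the occurrences of all other words. Theorem 1 bounds the effect of each switch, and (9) bounds their sum. ∎

We use the lemma as follows. Suppose that $\mathbb P$ is in the permitted class with probability tending to one. Suppose also that the target equals $v_kn+O_P(\sqrt n)$ in model $k$, with *gap* $\Gamma=|v_1-v_0|\gg n^{-1/2}$. Then the optimal error is eventually at least $\Gamma/3$. Otherwise, comparing the output with the midpoint would separate the models with advantage $\frac13-o(1)$.

### 4.7 The Cost of a Larger Sample

**Theorem 2** *Under (1), for every fixed $t\ge1$,*

$$\epsilon_t=B^{-1/\max(2,t)+o(1)}.$$

**Proof:** The upper bound is (2). For the lower bound, fix $\alpha>0$, $u>1$ and $\theta\in[\frac45,1)$. For an integer $L\ge5$ and $0<\kappa\le1/(6L)$, define the signed measure

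$$\Delta=\kappa\bigl(\delta_0-\alpha e^{-\alpha y}dy\bigr)^{*L},\qquad\text{so that}\qquad\int e^{-sy}d\Delta=\kappa\Bigl(\frac{s}{s+\alpha}\Bigr)^L.$$

Its mass and mean are zero. Away from the origin its density is $-\kappa\alpha e^{-\alpha y}\mathcal L^{(1)}_{L-1}(\alpha y)$, where $\mathcal L$ denotes a Laguerre polynomial. The classical bound $|\mathcal L^{(1)}_{L-1}(x)|\le Le^{x/2}$ for $x\ge0$ (Abramowitz and Stegun, 1964, 22.14.13) shows that $|\Delta|$ has mass at most $\frac12$ and bounded second moment.

For $i\ge0$, put $c_i=i+1$ and $\eta_i=\frac14(i+1)^{-4}$. Let $\mu_0$ be the negative part $\Delta^-$ plus $\sum_i\eta_i\delta_{c_i}$, with the remaining probability placed at zero. Let $\mu_1=\mu_0+\Delta$. Then

$$\sum_j(q_1-q_0)(j)\,\zeta^j=\kappa\psi(\zeta)^L,\qquad\psi(\zeta)=\frac{1-\zeta}{1+\alpha-\zeta}.$$

On the unit circle, $|1+\alpha-\zeta|^2=(1+\alpha)|1-\zeta|^2+\alpha^2$, so $|\psi|<(1+\alpha)^{-1/2}$. By compactness the same bound holds on a circle of some radius $\beta\in(1,1+\alpha)$.

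Write $\kappa\psi^L=(1-\zeta)^5\sum_i\gamma_i\zeta^i$. Cauchy's estimate for $\kappa\psi^{L-5}(1+\alpha-\zeta)^{-5}$ gives

$$|\gamma_i|\le C\omega\beta^{-i},\qquad\omega=\kappa(1+\alpha)^{-L/2}.$$

Define $g_i$ by requiring $\eta_i\,\mathrm{poi}_{c_i}\,g_i$ to have generating function $\gamma_i\zeta^i(1-\zeta)^5$. The zero of order five at $\zeta=1$ gives the moment conditions of Theorem 1. The function $g_i$ is supported on $i\le j\le i+5$, where $\mathrm{poi}_{c_i}(j)\ge C^{-1}(i+1)^{-1/2}$ by Stirling's formula. Hence

$$\sup|g_i|\le C\omega(i+1)^5\beta^{-i}.$$

Suppose that $\omega\le B^{-1/(2\theta^2)}$. Then eventually $|g_i|\le\frac12$ for all $i$. The expression in (9) is $O(\omega^\theta\sqrt{B\log n})=o(1)$, so Lemma 4 applies.

By (8), $V_t=\sum_w(1-e^{-ty_w/u})+O_P(\sqrt n)$. The summands are independent and bounded, so the gap is

$$\Gamma=\frac Sn\,\kappa\Bigl(1+\frac{\alpha u}{t}\Bigr)^{-L}.$$

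For $t\le2$, take $L=5$ and $\kappa=B^{-1/(2\theta^2)}$. Then $\Gamma$ has order $B^{-1/(2\theta^2)}$.

For $t>2$, take $L=\lceil\theta^{-2}\log B/\log(1+\alpha)\rceil$ and $\kappa=1/(6L)$. Then

$$\frac{\log(1/\Gamma)}{\log B}\to\frac{\log(1+\alpha u/t)}{\theta^2\log(1+\alpha)}.$$

Both choices satisfy the condition on $\omega$. As $\alpha\to0$ and $u,\theta\to1$, the two exponents tend to $1/2$ and $1/t$. For parameters close enough to these limits, (1) ensures that $\Gamma\gg n^{-1/2}$. ∎

### 4.8 The Cost of the Total Vocabulary

**Theorem 3** *Under (1), for fixed $0<\check c<\hat c$,*

$$\epsilon_\Omega=\rho^{-(1+o(1))\log B/\log\log B}.$$

**Proof:** The upper bound is (3). For the lower bound, fix $\check c<a<b<\hat c$ and $\theta\in[\frac45,1)$. Put

$$u=2,\qquad c=2b,\qquad\rho_1=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad L=\Bigl\lceil\frac{\log B}{\theta^2\log\log B}\Bigr\rceil.$$

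Let $x_0<\dots<x_L$ be the extreme points of the Chebyshev polynomial $\mathcal T$ of degree $L$ for $[2a,2b]$. Let $\ell_0,\dots,\ell_L$ be the Lagrange polynomials for these points. Both $\ell_i(0)$ and $\mathcal T(x_i)=\pm1$ alternate in sign, so $\sum_i|\ell_i(0)|=|\mathcal T(0)|\le\rho_1^L$. Define

$$\Delta=\kappa\Bigl(\delta_0-\sum_i\ell_i(0)\delta_{x_i}\Bigr),\qquad\kappa=\tfrac18e^{-c}\rho_1^{-L}.$$

This measure annihilates polynomials of degree at most $L$, and $|\Delta|$ has mass at most $e^{-c}/4$. Let $\mu_0$ be $\Delta^-$ with the remaining probability placed at $c$, and let $\mu_1=\mu_0+\Delta$.

One decoy class suffices, with rate $c$, weight $\frac12$ and

$$g(j)=2\int e^{c-y}(y/c)^j\,d\Delta(y).$$

Here $0^0=1$, and $|g|\le\frac12$. By (7), the Charlier coefficients of $g$ are $2\int(y/c-1)^\ell d\Delta$. They vanish for $\ell\le L$ and are at most one in modulus. Thus the moment conditions hold for large $n$, and

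$$\chi\le\sum_{\ell>L}\frac{c^\ell}{\ell!}\le B^{-\theta^{-2}+o(1)}.$$

This gives (9).

Every nonzero rate lies in $[2a,2b]$. By (8), $\mathbb P$ is therefore in the LNRE zone with probability tending to one. In model $k$ its vocabulary size is $S(1-\mu_k(\{0\}))+O_P(\sqrt n)$. The gap is $\kappa S/n$, which has order $\rho_1^{-L}=n^{-o(1)}$.

Lemma 4 now gives $\epsilon_\Omega\ge\rho_1^{-L}/C$. Letting $a\to\check c$, $b\to\hat c$ and $\theta\to1$ completes the proof. ∎

## 5 Results and Discussion

Inverting Theorems 2 and 3 gives the table in Section 1. We note some consequences and limits.

- **The theorem and the experiments of Bhat and Sproat concern problems with very different costs.** Under Poisson sampling, a word of mean count $y$ contributes $e^{-y}(1-(1-y/\hat c)^{M+1})$ in expectation to their estimator of order $M$. In the zone, with $\hat c$ fixed, this tends to $e^{-y}$ and counts all unseen words. With their experimental choice $\hat c=M$, it tends to $e^{-y}-e^{-2y}$ and counts the words gained by doubling. The first task has superpolynomial cost in $1/\epsilon$, while the second has exponent 2.

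- **Rereading helps only through the product $pm$.** Choosing which words to count on the basis of earlier passes does not improve either exponent.

- **Cost takes the place of sample size.** Theorem 2 has the exponent of Polyanskiy and Wu (2019), with $B$ in place of $n$. No estimator of cost $n^{1-\delta}$ retains the accuracy available with unlimited memory.

- **Inside the LNRE zone, every fixed extrapolation is cheap.** There the Good-Toulmin weights have second moment at most $2+2e^{\hat ct^2}$, so Lemma 1 gives error $B^{-1/2+o(1)}$. The hard sources for $t>2$ need words above every fixed ceiling.

- **The results determine exponents only.** They assume independent tokens and do not settle the case of polylogarithmic cost. They concern worst-case sources, and we report no corpus experiments.

## 6 Conclusion

For i.i.d. text and costs in the range (1), we have determined the optimal exponents relating memory to accuracy in two vocabulary problems. Predicting the vocabulary of $tn$ tokens to within $\epsilon n$ costs $\epsilon^{-\max(2,t)+o(1)}$. Estimating the total vocabulary in the LNRE zone costs more than every power of $1/\epsilon$. Both lower bounds come from Theorem 1, which limits a machine of cost $B$ to about the distinguishing power of $B$ fully counted words.
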